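# One Potential Suffices: A Short Analysis of the α-Convergent Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-convergent graph (α-CG) of Li, Yan, and Lu is a proximity graph for nearest neighbor search in doubling metrics. Their main theorem says that greedy routing on it finds, in poly-logarithmic time, the exact nearest neighbor of a query within distance τ of the data, and an approximate one for any other query. The existing proof treats the two kinds of queries separately and imports the second guarantee from a theorem of Indyk and Xu. We give a short proof of the whole theorem from the definitions. One potential function, which shrinks by a factor of α per step, yields both guarantees. One separation inequality bounds the out-degree at all scales. The proof also shows that the ε in the approximation ratio can be dropped.

## 1 Introduction

In nearest neighbor (NN) search, a set $P$ of $n$ points in a metric space $(\mathcal X,\delta)$ is preprocessed so that, given a query $q$, a point $v^*\in P$ closest to $q$ can be found quickly. A *proximity graph* (PG) does this with a directed graph on $P$, which is searched by repeatedly moving to the out-neighbor closest to $q$. A worst-case analysis of a PG must bound two quantities: the out-degree and the number of steps.

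Li, Yan, and Lu [7] bounded both for their α-CG, whose edges are selected using a multiplicative parameter $\alpha>1$ and an additive parameter $\tau$. This paper gives a simpler proof of their main result [7, Theorem 3], restated below as Theorem 2.

### 1.1 The Existing Proof and Its Limitations

The only proof we know of is the original one. Writing $r=\delta(q,v^*)$, it consists of three arguments.

- **Out-degree** [7, Lemma 4]. The points around a vertex are divided into rings. Small and large rings are handled separately, with different covering radii.
- **Queries with $r\le\tau$** [7, Lemmas 2 and 5]. The distance to $q$ is shown to fall geometrically. A termination argument and a two-case lower bound on the distance of the second-to-last vertex then give the number of steps.
- **Queries with $r>\tau$.** The additive term of the pruning rule is discarded, and a theorem of Indyk and Xu [6, Theorem 3.4] is invoked. Its proof solves another recurrence and then distinguishes three cases, two of which can occur here.

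**Motivation.** Greedy routing does not know whether $r\le\tau$, so it is natural to seek a single analysis for all queries.

Table 1. Comparison of the two proofs.

| Part | Proof in [7], using [6] | This paper |
|---|---|---|
| Out-degree | two kinds of rings | one inequality for all rings |
| $r\le\tau$ | contraction, termination argument, two cases | one contraction, one induction |
| $r>\tau$ | second recurrence, further cases | the same contraction and induction |
| Results cited | covering lemma; [6, Theorem 3.4] | none |

### 1.2 Our Contributions

**One potential for all queries.** We track the distance to $q$ shifted by a constant, chosen so that the potential equals $\tau$ exactly at the accuracy we want to reach. Until that accuracy is reached, each step brings the potential down to $\tau$ or divides it by at least $\alpha$ (Lemma 1). The potential starts at no more than $\Delta+\tau$, where $\Delta$ is the diameter of $P$, however far away $q$ is. We therefore need no cases on the location of $q$, no lower bound on intermediate distances, and no separate termination argument.

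**One inequality for all scales.** Distinct data points are at distance at least 1, so the additive term of the pruning rule can be absorbed into the multiplicative one. The ring argument of Indyk and Xu then applies to all rings alike (Lemma 3).

**A stronger conclusion.** For every query, the vertex reached after $\lceil\log_\alpha(1+\Delta/\tau)\rceil$ steps is within distance
$$r+\tfrac{2}{\alpha-1}\max\{r-\tau,\,0\}$$
of $q$. It is an exact NN when $r\le\tau$, and it always has approximation ratio at most $\frac{\alpha+1}{\alpha-1}$, with no $\epsilon$.

## 2 Preliminaries

### 2.1 Problem Setting and Basic Notations

We work in the setting of [7]. Distances are scaled so that the closest pair of $P$ is at distance 1, and hence the diameter $\Delta$ is also the aspect ratio. The parameters satisfy $\alpha>1$ and $\tau\ge1$. A point $p\in P$ is a *$c$-ANN* of $q$ if $\delta(p,q)\le c\cdot\delta(v^*,q)$. Evaluating a distance takes constant time. Logarithmic factors inside $O(\cdot)$ are read as being at least 1.

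### 2.2 Proximity Graphs

Let $N^+(p)$ be the set of out-neighbors of $p$. *Greedy routing* starts at an arbitrary vertex $p_0$. It takes $p_{t+1}$ to be a point of $\{p_t\}\cup N^+(p_t)$ closest to $q$, preferring $p_t$ in a tie. It stops once $p_{t+1}=p_t$, and we regard the sequence as constant from then on. A step from $p_t$ takes $O(1+|N^+(p_t)|)$ time.

As in [6, Theorem 3.4], on which [7] relies, the time to *find* a $c$-ANN is the time until the routing reaches one. Further steps can only improve the answer. Our step bounds depend only on $\alpha,\tau,\Delta$ and $\epsilon$, so they can be used as cut-offs.

### 2.3 Doubling Dimension

Let $B(p,R)$ be the closed ball of radius $R$ around $p$. The *doubling dimension* of $P$ is the least $d$ such that, for all $p\in P$ and $R>0$, the set $P\cap B(p,R)$ is covered by at most $2^d$ balls of radius $R/2$ centered in $P$. Applying the definition $k$ times covers $P\cap B(p,R)$ by at most $2^{dk}$ balls of radius $R/2^k$. As in [7], we assume $d=O(1)$.

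Centers are taken in $P$, as in [7, Lemma 1]. This is necessary: with arbitrary centers, the $n$ leaves of a star would have $d=0$, although their α-CG is complete.

## 3 Alpha-Convergent Graph

### 3.1 The Pruning Strategy

**Definition 1 (α-CG [7]).** For each $p\in P$, start with $N^+(p)=\emptyset$ and scan $P\setminus\{p\}$ by increasing distance from $p$. Add the scanned point $u$ to $N^+(p)$ unless some $v$ already in $N^+(p)$ *prunes* it, meaning that
$$\delta(p,u)>\alpha\,\delta(u,v)+(\alpha+1)\tau. \tag{1}$$
The resulting graph $G$ is the α-CG of $P$.

### 3.2 The Potential

Fix a query $q$ with exact NN $v^*$, and define
$$r=\delta(q,v^*),\qquad \eta=\tfrac{2}{\alpha-1}\max\{r-\tau,\,0\},\qquad \Phi(p)=\delta(p,q)-r-\eta+\tau .$$
Thus $\Phi(p)\le\tau$ says that $p$ is within distance $r+\eta$ of $q$.

**Lemma 1 (contraction).** *For every $p\in P$, some $v\in\{p\}\cup N^+(p)$ satisfies $\Phi(v)\le\max\{\tau,\ \Phi(p)/\alpha\}$.*

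*Proof.* If $v^*\in\{p\}\cup N^+(p)$, take $v=v^*$, since $\Phi(v^*)=\tau-\eta\le\tau$. Otherwise some $v\in N^+(p)$ pruned $v^*$, and
$$
\begin{aligned}
\alpha\,\Phi(v)+\alpha\eta
&\le \alpha\,\big(\delta(v,v^*)+\tau\big) &&\text{(as } \delta(v,q)\le\delta(v,v^*)+r)\\
&< \delta(p,v^*)-\tau &&\text{(by (1) with } u=v^*)\\
&\le \Phi(p)+\eta+2(r-\tau) &&\text{(as } \delta(p,v^*)\le\delta(p,q)+r)\\
&\le \Phi(p)+\alpha\eta &&\text{(as } 2(r-\tau)\le(\alpha-1)\eta).
\end{aligned}
$$
Hence $\Phi(v)<\Phi(p)/\alpha$. ∎

### 3.3 Theoretical Analysis

We can now prove the theorem of Li, Yan, and Lu.

**Theorem 2** ([7, Theorem 3]). *Let $G$ be the α-CG of an $n$-point set $P$, and let $q$ be a query with exact NN $v^*$. From any starting vertex, greedy routing on $G$ finds*

- *the exact NN in $O((\alpha\tau)^d\log\Delta\,\log_\alpha\Delta)$ time, if $\delta(q,v^*)\le\tau$;*
- *an $(\frac{\alpha+1}{\alpha-1}+\epsilon)$-ANN in $O\big((\alpha\tau)^d\log\Delta\,\log_\alpha\frac{\Delta}{(\alpha-1)\epsilon}\big)$ time, for any $\epsilon>0$, if $\delta(q,v^*)>\tau$.*

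*Moreover, $G$ occupies $O(n(\alpha\tau)^d\log\Delta)$ space and can be built in $O(n^2((\alpha\tau)^d\log\Delta+\log n))$ time.*

We bound the out-degree first and the number of steps second.

#### 3.3.1 Space and Construction Time

**Lemma 3.** *Every vertex of $G$ has out-degree at most $D=(24\alpha\tau)^d(1+\log_2\Delta)$.*

*Proof.* Let $u\ne v$ be out-neighbors of $p$, with $u$ added later. Since $v$ did not prune $u$, and both $\delta(u,v)$ and $\tau$ are at least 1,
$$\delta(p,u)\le\alpha\,\delta(u,v)+(\alpha+1)\tau<3\alpha\tau\,\delta(u,v). \tag{2}$$

Let $k=\lceil\log_2(12\alpha\tau)\rceil$. For each integer $j\in[0,\log_2\Delta]$, cover the ring $\{x\in P: 2^j\le\delta(p,x)<2^{j+1}\}$ by at most $2^{dk}\le(24\alpha\tau)^d$ balls of radius $2^{j+1-k}\le 2^j/(6\alpha\tau)$. By (2), any two out-neighbors in this ring are more than $2^j/(3\alpha\tau)$ apart, so each ball contains at most one of them. There are at most $1+\log_2\Delta$ rings, and together they contain $P\setminus\{p\}$. ∎

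Thus $G$ occupies $O(nD)$ space. Computing $N^+(p)$ requires one sort and at most $D$ tests of (1) per scanned point, so $G$ is built in $O(n^2(D+\log n))$ time. Since $D=O((\alpha\tau)^d\log\Delta)$, both bounds are as claimed.

#### 3.3.2 Query Time

**Lemma 4.** *Let $q$ be any query, let $\epsilon\ge0$, and let $t\ge0$ be an integer with $(1+\epsilon)\alpha^t\ge1+\Delta/\tau$. Then $\delta(p_t,q)\le r+\eta+\epsilon\tau$.*

*Proof.* By the triangle inequality, $\Phi(p_0)\le\delta(p_0,v^*)+\tau\le\Delta+\tau$. The functions $\Phi$ and $\delta(\cdot,q)$ differ by a constant, so $p_{i+1}$ minimizes $\Phi$ over $\{p_i\}\cup N^+(p_i)$. Lemma 1 therefore gives $\Phi(p_{i+1})\le\max\{\tau,\Phi(p_i)/\alpha\}$ for every $i$. By induction,
$$\Phi(p_t)\le\max\{\tau,\ (\Delta+\tau)/\alpha^t\}\le(1+\epsilon)\tau ,$$
which is the claim. ∎

Each step takes $O(D)$ time, so it remains only to substitute into Lemma 4.

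**When $r\le\tau$.** Here $\eta=0$. With $\epsilon=0$ and $t=\lceil\log_\alpha(1+\Delta/\tau)\rceil$, we obtain $\delta(p_t,q)\le r$. So $p_t$ is an exact NN, and the routing stops there. For $\Delta\ge2$ we have $t\le\lceil2\log_\alpha\Delta\rceil$. For $\Delta<2$ nothing is ever pruned, and one step suffices. (If the exact NN is not unique, the last scan sees all of them: they lie within $2\tau$ of one another, so the edges among them cannot be pruned.)

**When $r>\tau$.** Here $r+\eta+\epsilon\tau\le(\frac{\alpha+1}{\alpha-1}+\epsilon)\,r$. Let $t$ be the least nonnegative integer with $\alpha^t\ge\Delta/\epsilon$. Then $(1+\epsilon)\alpha^t\ge1+\Delta$, so Lemma 4 applies. Finally, $t=O(\log_\alpha\frac{\Delta}{(\alpha-1)\epsilon})$, because $\log_\alpha\frac\Delta\epsilon<1+\log_\alpha\frac{\Delta}{(\alpha-1)\epsilon}$.

Theorem 2 is proved. ∎

**Remark.** Lemma 4 with $\epsilon=0$ is the stronger conclusion announced in Section 1.2.

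The following observation, which the proof does not use, explains why a shifted distance is the right quantity to track. Let $\delta'(x,y)=\delta(x,y)+\frac{\alpha+1}{\alpha-1}\tau$ for $x\ne y$, and $\delta'(x,x)=0$. This is a metric, it gives the same scanning order as $\delta$, and it turns (1) into $\delta'(p,u)>\alpha\,\delta'(u,v)$. Hence the α-CG is exactly the slow-preprocessing Vamana graph [6, 10] of $(P,\delta')$.

## 4 Related Work

**Closest analyses.** The α-CG and Theorem 2 are due to Li, Yan, and Lu [7]. Multiplicative pruning comes from the Vamana graph of DiskANN [10], whose worst-case analysis is due to Indyk and Xu [6]. Exact search for queries within distance $\tau$ of the data was studied earlier for FANNG [5] and τ-MG [9].

Our proof borrows the following ingredients.

- The rings and covers in Lemma 3 are those of [6, Lemma 3.3], also used in [7]. The two-case version in [7] gives a finer count in the large rings, which Theorem 2 does not need.
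- Placing the pruning rule between two triangle inequalities, as in Lemma 1, is the basic step of both [6, Theorem 3.4] and [7, Lemma 2].
- Subtracting the fixed point of an affine recurrence is a standard device.
- The count of construction time is that of [7].

What we add is the potential $\Phi$, which retains the additive term for all queries and so merges the two routing analyses, and inequality (2), which merges the two kinds of rings.

**Additional directions.** Gollapudi et al. [3] sharpened the approximation ratio of Vamana in Euclidean space and analyzed beam search. Agrawal and Shiragur [1] extended these bounds to adaptive beam search. Other PGs with worst-case guarantees in doubling metrics appear in [2, 4, 8].

## 5 Conclusions

The exact and approximate guarantees of the α-CG are instances of one fact: a suitably shifted distance to the query contracts by a factor of α per step until it reaches $\tau$. Together with one packing argument, this proves the theorem of Li, Yan, and Lu in full. It also shows that the ratio $\frac{\alpha+1}{\alpha-1}$ itself is attained within $\lceil\log_\alpha(1+\Delta/\tau)\rceil$ steps.

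## References

[1] V. Agrawal and K. Shiragur. Variants of beam search for DiskANN. arXiv:2611.26609, 2026.

[2] J. Giliberti, S. Har-Peled, J. Sauer, and A. Vakilian. Graph-based nearest-neighbor search without the spread. arXiv:2602.06633, 2026.

[3] S. Gollapudi, R. Krishnaswamy, K. Shiragur, and H. Wardhan. Sort before you prune: Improved worst-case guarantees of the DiskANN family of graphs. In *ICML*, PMLR 267:19787–19808, 2025.

[4] S. Har-Peled, B. Raichel, and E. W. Robson. The road to the closest point is paved by good neighbors. arXiv:2509.23966, 2025.

[5] B. Harwood and T. Drummond. FANNG: Fast approximate nearest neighbour graphs. In *CVPR*, 2016.

[6] P. Indyk and H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. In *NeurIPS*, 2023. arXiv:2310.19126.

[7] B. Li, X. Yan, and S. Lu. Fast-convergent proximity graphs for approximate nearest neighbor search. *Proc. ACM Manag. Data* 4(1), Article 36, 2026. arXiv:2510.05975.

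[8] S. Lu and Y. Tao. Proximity graphs for similarity search: Fast construction, lower bounds, and Euclidean separation. *Proc. ACM Manag. Data* 3(5), Article 280, 2025.

[9] Y. Peng, B. Choi, T. N. Chan, J. Yang, and J. Xu. Efficient approximate nearest neighbor search in multi-dimensional databases. *Proc. ACM Manag. Data* 1(1), Article 54, 2023.

[10] S. J. Subramanya, Devvrit, R. Kadekodi, R. Krishnaswamy, and H. V. Simhadri. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. In *NeurIPS*, 2019.
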